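# Sharp Thresholds for Error-Correction in Sparse Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A support recovery algorithm has returned $m$ features of a $d$-dimensional signal and has missed at most $e$ others. How many Gaussian measurements are needed to retrieve the missed features efficiently, whatever the signal and whatever the estimate? Exhaustive search needs $m+2e$. The restricted isometry guarantees for efficient decoders need at least order $m\log(d/m)$, which is enough to dispense with the estimate.

We show that the answer changes abruptly near $e=\sqrt m$. Let $m=d^{\theta}$ and $e=m^{\alpha}$, with $0<\theta<1/2$ and $\alpha<1$. For $\alpha<1/2$, a new polynomial-time decoder corrects every pattern of errors from $(1+o(1))m$ measurements. For $\alpha\ge 1/2$, linear programming does so from
$$\Big(1+\frac{2(1-\theta)}{\theta(1-\alpha)}+o(1)\Big)m$$
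measurements, and this constant is exact. With fewer measurements, a typical Gaussian matrix contains patterns that no low-degree test can tell from unrelated data. Under the low-degree hypothesis for these instances, no polynomial-time decoder improves the constant.

We also determine the exact threshold of linear programming when $m=O(e)$. The case $m=0$ shows that the Donoho–Tanner strong threshold is sharp for sublinear sparsity. For subpolynomial sparsity it is also a low-degree barrier to uniform recovery.

**Index Terms.** Compressed sensing, computational threshold, error-correction, low-degree polynomials, support recovery.

## I. Introduction

A signal $x^*\in\mathbb R^d$ is observed through
$$y=\Phi x^*,$$
where $\Phi\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1)$ entries. A baseline algorithm provides an estimate $S$ of the support. Mehrabi and Tchamkerten [1] asked whether the features missed by $S$ can be retrieved efficiently, and proposed the module LiRE for this purpose.

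Call $(x^*,S)$ an *$(m,e)$-pattern* if
$$|S|=m,\qquad |\mathrm{supp}(x^*)\setminus S|\le e.$$
A decoder is *$(m,e)$-correcting for $\Phi$* if it returns $x^*$ from $(\Phi,\Phi x^*,S)$ for every such pattern. As in [1], the guarantee is uniform. This matters because $S$ is computed from $\Phi$, so the two cannot be treated as independent.

Without computational constraints, $n\ge m+2e$ is necessary and almost surely sufficient [2]. The guarantee for LiRE asks for a Restricted Isometry Property (RIP) constant $\delta_{m+e}=O(e^{-1/2})$, hence for order $e\,m\log(d/m)$ Gaussian measurements. This paper locates efficient error-correction between these two numbers.

- **Few errors are almost free.** A simple decoder is correcting once $n-m$ is of order $e\sqrt{m\log d}+e^2\log d$ (Theorem 1).
- **Linear programming has an exact threshold.** For $e=o(m)$, it is $n-m\sim 2m\log(d/m)/\log(m/e)$. For $m=O(e)$, it is given by a scalar equation (Theorem 2).
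- **The same threshold is a low-degree barrier.** Below it, a hard regression problem with a correlated design can be hidden in $\Phi$ while changing the law of $\Phi$ by $o(1)$ in total variation (Theorem 3). For $m=d^\theta$ with $\theta<1/2$, the barrier appears at $e\asymp\sqrt{m/\log m}$, exactly where Theorem 1 stops giving $n\sim m$.

All three theorems are unconditional. The step from Theorem 3 to *all* polynomial-time decoders uses an unproved hypothesis, stated in Section II-C.

### A. Related works

Minimizing the $\ell_1$ norm outside an estimated support was proposed by Vaswani and Lu [2], under RIP conditions of order about $m+2e$. When $S$ is independent of $\Phi$, projecting it out shows that $m+O(e\log(d/e))$ measurements suffice; see [3]–[5] for results with a fixed estimate. To our knowledge, no uniform guarantee for an efficient decoder was known with $o(m\log(d/m))$ Gaussian measurements and a growing number of errors. A statistical gap between oblivious and adaptive models, for $\ell_\infty$ recovery in noise, is established in [6].

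For $m=0$, Donoho and Tanner [7] proved that $(2\exp(1)+o(1))\,e\log(d/e)$ measurements let Basis Pursuit (BP) recover all $e$-sparse signals. We are not aware of a matching high-probability converse, or of a computational interpretation of this constant.

Sparse near-dependencies among features are a known source of hardness for regression with *correlated* designs [8], [9], and for RIP certification [10]. Removing the features involved in such dependencies is the idea behind the peeling procedure of [11], and our decoder is in the same spirit. What is new here is that the hard designs already occur inside an i.i.d. matrix, and that they do so exactly up to the threshold of linear programming.

Our proofs borrow quiet planting [12], truncated second moments [13], [14], Frieze's combination of second moments with concentration [15], and conditional low-degree calculations [16].

### B. Paper organization

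Section II describes the decoders and states the results. Section III contains the proofs. Section IV lists open problems.

### C. Notational conventions

We write
$$k=m+e,\qquad r=n-m,\qquad \Lambda=\log(d/k).$$
Logarithms are natural, and $e\ge1$ always denotes the number of errors. The complement of a set $T$ of features is $\bar T$. The submatrix with columns in $T$ is $\Phi_T$, and $z^{\perp T}$ is the projection of $z$ on the orthogonal complement of these columns. Unmarked norms are Euclidean or operator norms.

Asymptotic statements assume
$$k\to\infty,\qquad \Lambda\to\infty,\qquad m/e\to\kappa\in[0,\infty].$$
"With high probability" (w.h.p.) means with probability tending to one. Constants may depend on $\kappa$ and on other fixed parameters.

In [1] the signal itself is $m$-sparse. Our positive results cover that case. Our negative results use $S\subseteq\mathrm{supp}(x^*)$ when $\kappa>0$, and fit the setting of [1] with sparsity level $k$.

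## II. Error-Correction by Pair Erasure and by Linear Programming

The first decoder enlarges the estimate until the remaining features are incoherent, and then applies Orthogonal Matching Pursuit (OMP).

> **Algorithm 1: Pair Erasure Correction (PEC)**
>
> **Input:** $\Phi$, $y$, an estimate $S$, and a bound $e$.
>
> **Initialization:** $T=S$.
>
> **Procedure:**
> 1. While there are distinct $i,j\notin T$ with
> $$|\langle\Phi_i^{\perp T},\Phi_j^{\perp T}\rangle|\ge\frac{1}{2e}\|\Phi_i^{\perp T}\|\,\|\Phi_j^{\perp T}\|,$$
> add both to $T$.
> 2. Run at most $e$ steps of OMP on $y^{\perp T}$, using the normalized columns $\Phi_j^{\perp T}$, $j\notin T$. Let $E$ be the selected set.
>
> **Output:** the least squares estimate supported on $T\cup E$.

The second decoder is the modified Basis Pursuit of [2]:
$$\text{minimize }\|x_{\bar S}\|_1\quad\text{subject to}\quad\Phi x=y.\tag{LP}$$
It succeeds when $x^*$ is the unique minimizer.

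### A. Computational complexity

The Gram matrix of the projected columns costs $O(nd^2)$ operations. Each of the at most $n$ rounds of Step 1 is a scan followed by a rank-two update, at cost $O(d^2)$. PEC therefore costs $O(nd^2)$ for $n\le d$.

### B. Conditions for error-correction

**Theorem 1.** *Suppose that*
$$r\ge\max\Big\{18\,e\sqrt{\log\tbinom dm},\ 64\,e^2\log d\Big\}.$$
*Then PEC is $(m,e)$-correcting with probability at least $1-\exp(-r^2/(320e^2))$.*

To state the threshold of (LP), let $I(t)=t-1-\log t$. For $\kappa<\infty$, let $(t,u)\in(0,1)^2$ solve
$$I(t)=u,\qquad t=u\exp(\kappa u).\tag{1}$$
The solution is unique, because the first equation makes $t$ decrease in $u$ and the second makes it increase. Define
$$r^*=\frac{2e\Lambda}{u}\quad(\kappa<\infty),\qquad\qquad r^*=\frac{2m\Lambda}{\log(m/e)}\quad(\kappa=\infty).$$

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $c>0$.*

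1. *If $r\ge(1+\varepsilon)r^*$, then w.h.p. (LP) is $(m,e)$-correcting.*
2. *If $r\le(1-\varepsilon)r^*$, and either $\kappa<\infty$ or $k\le d^{1/2-c}$, then w.h.p. it is not.*

### C. A barrier for efficient error-correction

A *test of degree $D$* is a real function of $(\Phi,y,S)$ that is a polynomial of degree at most $D$ in $\Phi$. Its coefficients may be arbitrary measurable functions of $y$, $S$, $\Phi_S$ and $\Phi^{\mathsf T}y$. Thus projecting out the estimate, and any processing of the correlations with $y$, are free.

Set $\chi=1$ if $\kappa=\infty$, and $\chi=(1-\sqrt{(\log k)/\Lambda})^2$ otherwise. Note that $\chi\to1$ when $k=d^{o(1)}$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $c>0$. Suppose that $k\le d^{1/2-c}$ and $2e\le r\le(1-\varepsilon)\chi r^*$. There are explicit distributions $\mathbb P$ and $\mathbb Q$ of $(\Phi,y,S)$ with the following properties.*

1. *Under $\mathbb P$, we have $y=\Phi x^*$ for an $(m,e)$-pattern $(x^*,S)$. The law of $\Phi$ is within $o(1)$ of the i.i.d. Gaussian law in total variation.*
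2. *Under $\mathbb Q$, the matrix $\Phi$ is i.i.d. Gaussian and independent of $(y,S)$. Almost surely no pattern explains $y$.*
3. *Let $D\le n$ and $D=o(ke^2\Lambda^2/n^2)$. Uniformly over tests $f$ of degree $D$ with variance at most one under both distributions,*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\to0.$$

Suppose that a decoder is correcting for a fraction $p$ of Gaussian matrices. Run it, and accept if its output is a pattern that explains $y$. By parts 1 and 2, this accepts with probability at least $p-o(1)$ under $\mathbb P$, and with probability zero under $\mathbb Q$.

The *low-degree hypothesis* [17], applied to this pair, says that if part 3 holds for some $D=\omega(\log d)$, then no polynomial-time algorithm distinguishes $\mathbb P$ from $\mathbb Q$ with constant advantage. It therefore forces $p\to0$ for every polynomial-time decoder. The hypothesis is not valid for all pairs of distributions, and lattice methods defeat it in some noiseless problems with discrete amplitudes [18]. The amplitudes under $\mathbb P$ are continuous.

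**Corollary 1.** *Let $m=d^{\theta+o(1)}$ and $e=m^{\alpha+o(1)}$, with $0<\theta<1/2$ and $0\le\alpha<1$. Put*
$$\nu^*=1+\frac{2(1-\theta)}{\theta(1-\alpha)}.$$

1. *If $e=o(\sqrt{m/\log m})$, then PEC is w.h.p. correcting with $n=(1+o(1))m$.*
2. *Suppose that $e=\omega(\sqrt{m/\log m})$, $n\ge m+2e$ and $n/m\to\nu$. If $\nu>\nu^*$, then (LP) is w.h.p. correcting. If $\nu<\nu^*$, then w.h.p. it is not, and Theorem 3 holds with some $D=\omega(\log d)$.*

*Proof.* In the first case, both terms in Theorem 1 are $o(m)$. In the second, $r^*/m\to\nu^*-1$ and $ke^2\Lambda^2/n^2\asymp(e^2/m)\log^2d=\omega(\log d)$. ∎

**Corollary 2.** *Let $e\to\infty$ and $e=o(d)$. The probability that BP recovers all $e$-sparse signals has a sharp threshold at*
$$n=2\exp(1)\,e\log(d/e).$$
*If $e=d^{o(1)}$ and $n\ge 2e$ is below this threshold by a constant factor, then Theorem 3 holds for every $D=o(e)$.*

*Proof.* Take $m=0$. Then (1) gives $t=u=\exp(-1)$. ∎

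**Example 1.** Let $d=m^3$. Then $m^{0.49}$ errors can be corrected efficiently from $(1+o(1))m$ measurements. For $m^{0.5}$ errors, exhaustive search still needs only $(1+o(1))m$. However, (LP) needs $(9+o(1))m$, and under the low-degree hypothesis so does every polynomial-time decoder.

## III. Analysis

### A. Pair erasure

We use the following result of Tropp [19]: if unit vectors have pairwise inner products smaller than $1/(2e-1)$ in absolute value, then OMP recovers every combination of at most $e$ of them.

*Proof of Theorem 1.* Let $q=\lfloor r/4\rfloor\ge r/5$. Fix $S$ and an ordered list of $q$ disjoint pairs outside $S$. Consider one of the pairs, and condition on the columns in $S$ and in the preceding pairs.

After projection, the two columns are independent standard Gaussian vectors in dimension at least $r/2$. By the spherical cap bound, they pass the test of Step 1 with probability at most $2\exp(-r/(16e^2))$.

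There are at most $\binom dm(d^2/2)^q$ choices of $S$ and of the list. So the probability that Step 1 can last $q$ rounds for some $S$ is at most
$$\binom dm\exp\Big(-q\Big(\frac{r}{16e^2}-2\log d\Big)\Big)\le\binom dm\exp\Big(-\frac{r^2}{160e^2}\Big)\le\exp\Big(-\frac{r^2}{320e^2}\Big).$$

Outside this event, Step 1 always stops with $|T|\le m+r/2$. The vector $y^{\perp T}$ is a combination of at most $e$ projected columns, and these have coherence below $1/(2e)$. Hence OMP finds $\mathrm{supp}(x^*)\setminus T$. Almost surely, any $n$ or fewer columns of $\Phi$ are linearly independent. Since $|T\cup E|\le n$, least squares returns $x^*$. ∎

### B. Success of linear programming

For a compact convex set $K$ in an $N$-dimensional Euclidean space, let
$$\mathrm{mw}(K)=\mathbb E\max_{z\in K}\langle z,\omega\rangle,$$
where $\omega$ is uniform on the unit sphere. Urysohn's inequality states that the volume of $K$ is at most that of a ball of radius $\mathrm{mw}(K)$. In particular, it is at most $(2\pi\exp(1)\,\mathrm{mw}(K)^2/N)^{N/2}$.

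**Lemma 1.** *Let $\Pi$ be an orthogonal projection of rank $N$ in $\mathbb R^n$, let $K$ be a compact convex subset of its range, and let $z\sim\mathcal N(0,I_n)$. For $t\ge0$ and $0\le s<1$,*
$$\Pr\big(\|z\|^2\ge tn,\ \Pi z\in K\big)\le\frac{\exp(-stn/2)}{(1-s)^{(n-N)/2}}\Big(\frac{\exp(1)\,\mathrm{mw}(K)^2}{N}\Big)^{N/2}.$$

*Proof.* Bound the indicator of the first event by $\exp(s(\|z\|^2-tn)/2)$. Integration over the kernel of $\Pi$ gives the factor $(1-s)^{-(n-N)/2}$. Integration over $K$ gives at most $(2\pi)^{-N/2}\mathrm{vol}(K)$. ∎

**Lemma 2.** *Let $M$ have $N$ rows and at most $d$ columns, each of norm at most $B$. For an integer $1\le p\le d$,*
$$\mathrm{mw}\big(\{Mh:\|h\|_1\le1,\ \|h\|_\infty\le1/p\}\big)\le B\sqrt{2\log(2d/p)/N}.$$

*Proof.* Pad $M$ with zero columns so that it has $d$ of them. The maximum in direction $\omega$ is the average $X$ of the $p$ largest values $|\langle M_j,\omega\rangle|$. For $s>0$, Jensen's inequality gives
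$$\exp(s\mathbb EX)\le\frac1p\sum_j\mathbb E\exp(s|\langle M_j,\omega\rangle|)\le\frac{2d}{p}\exp\Big(\frac{s^2B^2}{2N}\Big).$$
Optimize over $s$. ∎

**Proposition 1.** *If $r\ge(1+\varepsilon)r^*$, there is a constant $\delta>0$ such that w.h.p. the following holds. For all disjoint $S,E$ of sizes $m,e$, and all $h$ with $\|h_{\overline{S\cup E}}\|_1\le\|h_E\|_1$,*
$$\|\Phi h\|\ge\delta\sqrt{e\Lambda}\,\|h_E\|.$$

*Proof.* Adding rows preserves the conclusion, so take $r=\lceil(1+\varepsilon)r^*\rceil$. Then $k+e\Lambda=O(n)$, $n=O(k\Lambda)$ and $\log d=o(n)$. Also $\log\binom de\le e\Lambda+k$. Standard Gaussian norm bounds give, w.h.p.,
$$\max_j\|\Phi_j\|^2\le(1+\delta)n,\qquad\max_{|E|=e}\|\Phi_E\|\le C\sqrt n.\tag{2}$$

For each $E$, fix a net of the unit sphere of $\mathbb R^E$ with radius $\delta\sqrt{e\Lambda/n}/C$ and with $\exp(O(k))$ points. When $\kappa<\infty$, take $t$ from (1). Each net point $v$ then satisfies
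$$\Pr(\|\Phi v\|^2<tn)\le\exp(-nI(t)/2)\le\exp(-(1+\varepsilon)e\Lambda).$$
So w.h.p.
$$\|\Phi v\|^2\ge tn\quad\text{for all }E\text{ and all net points }v.\tag{3}$$
When $\kappa=\infty$, put $t=0$, so that (3) is trivial.

Let $p=\lceil e/\Lambda\rceil$ and $N=r-p$. Then $p=o(k)$ and $N\sim r$. Suppose that $h$ violates the proposition, and scale it so that $\|h_E\|=1$. Let $U$ consist of $S$ and the $p$ largest entries of $h$ outside $S\cup E$. The part of $h$ outside $U\cup E$ belongs to
$$\mathcal T=\{g\in\mathbb R^{\overline{U\cup E}}:\ \|g\|_1\le\sqrt e,\ \|g\|_\infty\le\sqrt e/p\}.$$

Let $\Pi$ project on the orthogonal complement of the columns in $U$. Let $K$ be the $2\delta\sqrt{e\Lambda}$-neighborhood of $\Pi\Phi\mathcal T$ in the range of $\Pi$. By (2), the net point $v$ nearest to $h_E$ satisfies $\Pi\Phi v\in K$.

There are at most $\exp((1+o(1))k\Lambda)$ triples $(U,E,v)$. Fix one, and condition on the columns outside $E$, assuming that they satisfy the first bound in (2). Then $\Pi$ and $K$ are fixed, and $\Phi v$ is standard Gaussian. By Lemma 2,
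$$\mathrm{mw}(K)\le\sqrt{2(1+\delta)\,e\,(n/N)\log(2d/p)}+2\delta\sqrt{e\Lambda}.$$
We now apply Lemma 1 to the event that $\|\Phi v\|^2\ge tn$ and $\Pi\Phi v\in K$.

*Case 1: $\kappa<\infty$.* Here $n\sim N$ and $\log(2d/p)\le(1+o(1))\Lambda$. For small $\delta$, this gives $\mathrm{mw}(K)^2/N\le u$. For fixed $s<1$, the logarithm of the probability is therefore at most
$$-(1+\varepsilon)\frac{r^*}{2}(st-1-\log u)+o(k\Lambda).$$
By (1), $t-1-\log u=(1+\kappa)u$. Moreover $r^*(1+\kappa)u/2\sim k\Lambda$. For $s$ close to one, the bound is at most $-(1+\varepsilon/2)k\Lambda$.

*Case 2: $\kappa=\infty$.* Both $n/N$ and $\log(2d/p)/\Lambda$ are $O(\log(m/e))$. Hence
$$\mathrm{mw}(K)^2/N=O\big((e/m)\log^3(m/e)\big).$$
With $s=0$, the logarithm of the probability is at most
$$-(1-o(1))\frac r2\log(m/e)\le-(1+\varepsilon/2)k\Lambda.$$

In both cases, a union bound over the triples concludes the proof. ∎

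*Proof of Theorem 2, part 1.* Let $x^*+h$ be a minimizer. Choose $E\supseteq\mathrm{supp}(x^*)\setminus S$ of size $e$, disjoint from $S$. Optimality gives $\|h_{\overline{S\cup E}}\|_1\le\|h_E\|_1$. Since $\Phi h=0$, Proposition 1 gives $h_E=0$, hence $h_{\bar S}=0$. Finally $h_S=0$, because $\Phi_S$ is injective. ∎

### B′. The planted pattern

If $r<2e$, some nonzero kernel vector is supported on at most $m+2e$ features, and no decoder is correcting. From now on assume $2e\le r\le(1-\varepsilon)r^*$. Then $k<n=O(k\Lambda)$, and $n=o(k\Lambda)$ if $\kappa=\infty$.

Let $\eta=\varepsilon/16$, and choose $a\ge0$ and $\tau>0$ by
$$(a^2,\tau^2)=(t-u,\ u)\quad(\kappa<\infty),\qquad\qquad(a^2,\tau^2)=(1-e/m,\ e/m)\quad(\kappa=\infty).$$
Put $\beta=1-a^2-\tau^2$ and $\lambda=\tau\sqrt n$. Note that $a=0$ if $\kappa=0$, that $m\asymp k$ otherwise, and that $\beta=0$ if $\kappa=\infty$. Define $\gamma>0$ by
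$$\gamma^2=\frac{(1+\eta)\lambda^2}{2e\Lambda}.\tag{4}$$
Eventually $\gamma^2\le1-3\varepsilon/4$. If $\kappa=\infty$, then $\gamma\to0$.

Fix $k$ disjoint blocks of $b=\lfloor d/(2k)\rfloor$ features. The remaining features, at least $d/2$ of them, form the *reservoir*. Pick one feature uniformly from each block. The first $m$ form $S$, the other $e$ form $E$, and we write $A=S\cup E$.

Let $\Omega_j$ be the set of unit vectors of $\mathbb R^j$ whose squared entries are all at most $(1+\eta)/j$. It has spherical measure at least $\exp(-O(j))$. Indeed, a Gaussian vector whose squared entries all lie in $[1,1+\eta]$ normalizes into it.

Draw $v$ on $E$ uniformly from $\Omega_e$. Independently, draw $w$ on $S$ uniformly from $\Omega_m$, with $w=0$ if $m=0$. With independent standard Gaussian $G\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$, set
$$\Phi=G(I-vv^{\mathsf T})+(aGw+\tau\xi)v^{\mathsf T},\qquad x^*=\frac{v-aw}{\tau\|\xi\|},\qquad y=\frac{\xi}{\|\xi\|}.\tag{5}$$
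Then $\Phi(v-aw)=\tau\xi$, so $y=\Phi x^*$. This defines $\mathbb P$. Under $\mathbb Q$, the pair $(y,S)$ has the same law, and $\Phi$ is an independent standard Gaussian matrix.

Given $v$ and $w$, the rows of $\Phi$ under $\mathbb P$ are independent $\mathcal N(0,I+\Delta)$, where
$$\Delta=-\beta vv^{\mathsf T}+a(vw^{\mathsf T}+wv^{\mathsf T}).$$
This matrix has rank at most two and norm less than one.

We use the following Gaussian integral. If $\|\Delta\|<1$ and $-I\preceq\Delta'\prec I$, then
$$\mathbb E_{z\sim\mathcal N(0,I+\Delta')}\ \frac{d\mathcal N(0,I+\Delta)}{d\mathcal N(0,I)}(z)=\det(I-\Delta\Delta')^{-1/2}.\tag{6}$$

For $J\subseteq A$, let $L_J$ be the density of $\Phi_J$ given $A$, relative to the standard Gaussian law. It is the same function for every $A\supseteq J$. Let $L_J^{v,w}$ be this density when $v$ and $w$ are also given.

**Lemma 3.** *Fix $\delta>0$. Under $\mathbb P$, w.h.p.,*
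$$\log L_J\le(1-\varepsilon/2)|J|\Lambda\quad\text{for all }J\subseteq A\text{ with }|J|\ge\delta k.\tag{7}$$

*Proof.* The ratios $L_J/L_J^{v,w}$ and $L_J/L_A$ have mean one under $\mathbb P$. By Markov's inequality and a union bound over the $2^k$ subsets, w.h.p.
$$\log L_J\le k+\min\{\log L_J^{v,w},\ \log L_A\}\quad\text{for all }J\subseteq A.\tag{8}$$

Let $p=\|v_J\|^2$ and $q=\|w_J\|^2$. Given $v$ and $w$, the mean of $\log L_J^{v,w}$ is $n\psi(p,q)/2$, where
$$\psi(p,q)=-\beta p-\log\big(1-p(\beta+a^2q)\big).$$
Its fluctuation is a sum of at most $2n$ independent centered $\chi_1^2$ variables, with weights bounded by one. By Bernstein's inequality, w.h.p. all $2^k$ fluctuations are $O(\sqrt{nk}+k)=o(k\Lambda)$.

*Case 1: $\kappa<\infty$.* The function $\psi$ is convex in each argument, and $\psi(0,q)=0$. Therefore
$$\psi(p,q)\le p\,\psi(1,q)\le pI(t)+q\log(t/u)=u(p+\kappa q).$$
The bounds on the entries of $v$ and $w$ give $p+\kappa q\le(1+\eta+o(1))|J|/e$. So the mean is at most $(\gamma^2+o(1))|J|\Lambda$, and (7) follows.

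*Case 2: $\kappa=\infty$.* If $|J|\le(1-\varepsilon/4)k$, then eventually $q\le1-\varepsilon/8$. The mean is then $O(n)=o(k\Lambda)$, and (7) follows.

For larger $J$, by (8) it suffices to show that
$$\log L_A\le(1-\varepsilon+o(1))k\Lambda.\tag{9}$$
W.h.p. we have $\|\Phi_A\|^2=O(n)$ and $\det(\Phi_S^{\mathsf T}\Phi_S)\ge m!\exp(-m)$. For the second bound, note that $\Phi_S$ is standard Gaussian. The determinant is thus a product of independent chi-square variables with $r+1,\dots,n$ degrees of freedom, and its reciprocal has mean at most $1/m!$.

Averaging over fresh amplitudes $v,w$ on $A$, we have
$$L_A=\tau^{-n}\,\mathbb E_{v,w}\exp\Big(\frac{\|\Phi v\|^2}{2}-\frac{\|\Phi v-a\Phi w\|^2}{2\tau^2}\Big).$$
Let $\tilde w$ be $w$ multiplied by an independent uniform variable on $[1,1+\tau]$. Its Lebesgue density on $\mathbb R^S$ is at most $\tau^{-1}(Cm)^{m/2}$. Also,
$$\frac{\|\Phi v-a\Phi w\|^2}{2\tau^2}\ge\frac{\|\Phi v-a\Phi\tilde w\|^2}{4\tau^2}-\frac{\|\Phi_S\|^2}{2}.$$
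Integrating over $\tilde w\in\mathbb R^S$ gives
$$L_A\le\exp(O(n))\,\tau^{-n-1}(Cm)^{m/2}\,\frac{(4\pi\tau^2/a^2)^{m/2}}{\det(\Phi_S^{\mathsf T}\Phi_S)^{1/2}}\le\exp(O(n))\,\tau^{-(r+1)}.$$
Since $\tau^2=e/m$ and $r\le(1-\varepsilon)r^*$, this proves (9). ∎

**Proposition 2.** *Let $L$ be the density of $\Phi$ under $\mathbb P$, relative to the standard Gaussian law. For every fixed $c\in(0,1)$, there is a function $0\le\tilde L\le L$ such that*
$$\mathbb E_{\mathbb Q}\tilde L\to1,\qquad\mathbb E_{\mathbb Q}\tilde L^2\le\exp\big(4k(k/d)^{1-c}\big)+o(1).$$
*In particular, if $k\le d^{1/2-c}$, then $\mathbb E_{\mathbb Q}|L-1|\to0$.*

*Proof.* Let $\mathcal E_A$ be the event (7), which depends only on $\Phi_A$. Set $\tilde L=\mathbb E_A[L_A1_{\mathcal E_A}]$. Lemma 3 gives the first claim.

For the second, draw independent $A,A'$ and put $J=A\cap A'$. Then $|J|$ is binomial with parameters $k$ and $1/b$.

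Suppose that $|J|\ge\delta k$. Since $\mathbb E_{\mathbb Q}[L_{A'}\mid\Phi_A]=L_J$, we have
$$\mathbb E_{\mathbb Q}[L_A1_{\mathcal E_A}L_{A'}]\le\exp((1-\varepsilon/2)|J|\Lambda).$$
As $\Pr(|J|=j)\le\binom kjb^{-j}$, these pairs contribute at most $2^k\exp(-\varepsilon\delta k\Lambda/3)=o(1)$.

Suppose now that $|J|<\delta k$. Drop the indicators and fix the amplitudes. Write $\rho=\langle v,v'\rangle$ and $\sigma=\langle w,w'\rangle$. By (6) and a $2\times2$ determinant,
$$\mathbb E_{\mathbb Q}\big[L_A^{v,w}L_{A'}^{v',w'}\big]=\big((1-a^2\sigma\rho)^2-\beta^2\rho^2\big)^{-n/2}.$$
This is at most $\exp(nX)$ whenever $X:=2a^2|\sigma\rho|+\beta^2\rho^2\le1/2$.

We have $|\rho|\le\min\{1,2|J|/e\}$, and $|\sigma|\le2|J|/m$ if $m>0$. If $\kappa<\infty$, then $X=O(\delta|J|/k)$. If $\kappa=\infty$, then $X\le4|J|/m$ and $n=o(m\Lambda)$. In both cases, for small fixed $\delta$, eventually $X\le1/2$ and $nX\le c|J|\Lambda$. These pairs therefore contribute at most
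$$\mathbb E\,(d/k)^{c|J|}\le\exp\big(k(d/k)^c/b\big)\le\exp\big(4k(k/d)^{1-c}\big).$$

If $k\le d^{1/2-c}$, this bound tends to one. Then $\tilde L\to1$ in $L^2(\mathbb Q)$, while $\mathbb E_{\mathbb Q}(L-\tilde L)\to0$. ∎

### C. Failure of linear programming

**Lemma 4.** *Fix $\delta\in(0,1)$, and let $z\in\mathbb R^n$ be independent of the reservoir columns. W.h.p. there is $h$ supported on the reservoir with*
$$\Phi h=z,\qquad\|h\|_1\le\frac{(1+o(1))\|z\|}{\sqrt{2(1-\delta)\Lambda}}.$$

*Proof.* Assume $\|z\|=1$. Put $B=\sqrt{2(1-\delta)\Lambda}$ and $q=\lceil k\Lambda^2\rceil$, so that $n=o(q)$.

In one half of the reservoir, the expected number of columns with $|\langle\Phi_j,z\rangle|\ge B$ is of order $k\exp(\delta\Lambda)/\sqrt\Lambda$. This is much larger than $q$, so w.h.p. we can select the first $q$ such columns.

Give them coefficients of equal magnitude and matching signs, scaled so that $\langle\Phi h,z\rangle=1$. Then $\|h\|_1\le1/B$ and $\|h\|\le1/(B\sqrt q)$. The components of these columns orthogonal to $z$ are independent of the selection. Hence w.h.p.
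$$\|z-\Phi h\|\le2\sqrt n\,\|h\|=o(1/B).$$

Now take $2n$ columns from the other half. Their smallest singular value is w.h.p. at least $\sqrt n/3$. They therefore represent $z-\Phi h$ with coefficients of $\ell_1$ norm at most $3\sqrt2\,\|z-\Phi h\|=o(1/B)$. ∎

*Proof of Theorem 2, part 2.* Let $F(\Phi)$ be the minimum of $\|\Phi(v-aw)\|$ over all choices of $S,E,v,w$ in the construction (5). We claim that, for a standard Gaussian $\Phi$, w.h.p.
$$F(\Phi)\le\lambda+o(\sqrt{e\Lambda}).\tag{10}$$

Under $\mathbb P$ we have $F\le\tau\|\xi\|$, and $\tau\|\xi\|-\lambda$ is bounded in probability. If $k\le d^{1/2-c}$, Proposition 2 gives (10) directly.

If $\kappa<\infty$, Proposition 2 and the Cauchy–Schwarz inequality give $\mathbb Q(F\le\lambda+\sqrt k)\ge\exp(-k)$ eventually. The function $F$ is $\sqrt2$-Lipschitz. Gaussian concentration then gives $F\le\lambda+O(\sqrt k)$ w.h.p. This implies (10), because $k=O(e)$.

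Let $x=v-aw$ attain the minimum. It does not depend on the reservoir columns. By Lemma 4, (4) and (10), w.h.p. there is $h$ with $\Phi h=\Phi x$ and
$$\|h\|_1\le\frac{\gamma+o(1)}{\sqrt{1-\delta}}\sqrt{\frac{e}{1+\eta}}.$$
On the other hand,
$$\|x_{\bar S}\|_1=\|v\|_1\ge\frac{1}{\|v\|_\infty}\ge\sqrt{\frac{e}{1+\eta}}.$$
For small $\delta$, the vector $h$ has a smaller objective value than $x$. So (LP) fails on the pattern $(x,S)$. ∎

### D. Failure of low-degree tests

Assume the hypotheses of Theorem 3. By (4) and the definition of $\chi$,
$$\limsup\Big(\gamma+\sqrt{(\log k)/\Lambda}\Big)<1.\tag{11}$$

Condition on $(y,S)$, and rotate the rows so that $y$ is the first basis vector. Let $\phi=\Phi^{\mathsf T}y$ be the first row, and let $W$ consist of the other $n-1$ rows. A test of degree $D$ is now a polynomial of degree at most $D$ in $W_{\bar S}$, with coefficients depending on $(\phi,W_S)$. None of the bounds below depends on $(y,S)$.

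Under $\mathbb Q$, both $\phi$ and $W$ are standard Gaussian. Under $\mathbb P$, given $v$ and $w$, they are independent. Their components orthogonal to $v$ are standard Gaussian, and
$$\langle\phi,v\rangle=a\langle\phi,w\rangle+\tau\|\xi\|,\qquad Wv=aWw.$$

Let $\mathcal G$ be the event
$$|\langle\phi,v\rangle-\lambda|\le\Lambda^{1/4},\qquad\max_{j\in E}|\phi_j|\le\sqrt{2\Lambda}.$$
Under $\mathbb P$ we can write $\phi=g+(\lambda+Y)v$, with $g$ standard Gaussian and $Y$ bounded in probability. Moreover $|\lambda v_j|\le\gamma\sqrt{2\Lambda}$. So (11) gives $\mathbb P(\mathcal G)\to1$.

Let $\ell_{v,w}(\phi)$ be the density of $\phi$ given $v,w$, relative to the standard Gaussian law, multiplied by $1_{\mathcal G}$.

In the next two lemmas, $(E,v,w)$ and $(E',v',w')$ are independent draws with the same $S$. We write $j=|E\cap E'|$, $\rho=\langle v,v'\rangle$ and $\sigma=\langle w,w'\rangle$.

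**Lemma 5.** *If $j=0$, then $\mathbb E_{\mathbb Q}[\ell_{v,w}\ell_{v',w'}]\le1$. In general,*
$$\mathbb E_{\mathbb Q}[\ell_{v,w}\ell_{v',w'}]\le\tau^{-2}\exp\big(j(2\gamma-\gamma^2)\Lambda+o(\Lambda)\big).$$

*Proof.* If $j=0$, then given $\phi_S$ the two factors are independent, and each has mean at most one.

In general, let $\varphi$ be the standard normal density. The density of $\|\xi\|$ is bounded by one, so $\ell_{v,w}\le1_{\mathcal G}/(\tau\varphi(\langle\phi,v\rangle))$. Use the identity
$$\frac1{\varphi(z)}=\frac{\exp(\lambda z-\lambda^2/2)}{\varphi(z-\lambda)}.$$
With $\mu_i=\lambda v_i$, it gives
$$\ell_{v,w}\le\tau^{-1}\exp(o(\Lambda))\prod_{i\in E}\exp(\mu_i\phi_i-\mu_i^2/2)\,1\{|\phi_i|\le\sqrt{2\Lambda}\}.$$
Each factor in the product has mean at most one, and is bounded by $\exp((2\gamma-\gamma^2)\Lambda)$. At each shared feature, apply this bound to one of the two factors. Then integrate the rest. ∎

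Let $H_{\mathbf i}$, for $\mathbf i\in\mathbb N^{n-1}$, be the orthonormal Hermite polynomials, and define
$$\Gamma_{v,w}(W)=\sum_{|\mathbf i|\le D}H_{\mathbf i}(aWw)\,H_{\mathbf i}(Wv).$$
This is the reproducing kernel for polynomials of degree at most $D$ in $Wv$. Integrating such a polynomial against it substitutes $aWw$ for $Wv$. Hence every test of degree $D$ with finite variances satisfies
$$\mathbb E_{\mathbb P}[f1_{\mathcal G}]=\mathbb E_{\mathbb Q}[fZ],\qquad\text{where }Z=\mathbb E_{E,v,w}\big[\ell_{v,w}(\phi)\,\Gamma_{v,w}(W)\big].\tag{12}$$

**Lemma 6.** *Let $K=\mathbb E_{\mathbb Q}[\Gamma_{v,w}\Gamma_{v',w'}]$. If $j=0$, then $K=1$. Under the degree conditions of Theorem 3, uniformly in $v,v'$,*
$$\mathbb E_{w,w'}|K|\le\exp(j\cdot o(\Lambda)).$$

*Proof.* Integrating over $W_{\bar S}$ first gives
$$K=\sum_{|\mathbf i|\le D}\rho^{|\mathbf i|}\,\mathbb E\big[H_{\mathbf i}(aWw)H_{\mathbf i}(aWw')\big].$$
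By Mehler's formula, $\sum_l\rho^lH_l(z)H_l(z')$ is the density of a standard Gaussian pair with correlation $\rho$, relative to an independent pair. Apply (6) to each row. Termwise integration is justified by the bound $|H_l(z)|\le C\exp(z^2/4)$ and by $a<1$.

It follows that $K$ is the degree-$D$ Taylor polynomial in $\rho$ of
$$\big((1-a^2\sigma\rho)^2-(1-a^2)^2\rho^2\big)^{-(n-1)/2}.$$
In particular, $K=1$ when $j=0$.

The base has the form $1-2a^2\sigma\rho-c'\rho^2$ with $|c'|\le1$. For $l\le D\le n$, the $l$-th coefficient of $(1-z)^{-(n-1)/2}$ is at most $(2n)^l/l!$. Therefore
$$|K|\le\sum_{l\le D}\frac{(4na^2|\sigma\rho|)^l}{l!}\ \cdot\sum_{l\le D/2}\frac{(2n\rho^2)^l}{l!}.$$

Since $(2l)!/l!\le D^l$ for $l\le D/2$, the second sum is at most $\exp(|\rho|\sqrt{2nD})$.

The first sum equals one if $a=0$. Otherwise $m\asymp k$. The signs of the entries of $w$ are independent and uniform, so Khintchine's inequality gives $\mathbb E|\sigma|^l\le(2D/m)^{l/2}$ for $l\le D$. The first sum then has mean at most $\exp(4n|\rho|\sqrt{2D/m})$.

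Using $n\ge k$ and $|\rho|\le2j/e$, we conclude that
$$\mathbb E_{w,w'}|K|\le\exp\big(Cj(n/e)\sqrt{D/k}\big)=\exp(j\cdot o(\Lambda)).\qquad∎$$

*Proof of Theorem 3.* Part 1 follows from (5) and Proposition 2. Part 2 holds because $n>k$: almost surely, an independent uniform direction lies in the span of no $k$ columns.

For part 3, note that $\Pr(|E\cap E'|=j)\le(e/b)^j$ and $e\tau^{-2}=O(k)$. Lemmas 5 and 6 give
$$\mathbb E_{\mathbb Q}Z^2\le1+\sum_{j\ge1}\Big[k\exp\big(-((1-\gamma)^2-o(1))\Lambda\big)\Big]^j=1+o(1),$$
where the last step uses (11). Also $\mathbb E_{\mathbb Q}Z=\mathbb P(\mathcal G)\to1$. Hence $\mathbb E_{\mathbb Q}(Z-1)^2\to0$.

Center $f$ so that $\mathbb E_{\mathbb Q}f=0$. By (12),
$$\mathbb P(\mathcal G)\,\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb Q}[f(Z-1)]+\mathbb E_{\mathbb P}\big[(f-\mathbb E_{\mathbb P}f)1_{\mathcal G^c}\big].$$
By the Cauchy–Schwarz inequality, both terms tend to zero uniformly in $f$. ∎

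## IV. Concluding Remarks

For $m=d^\theta$ with $\theta<1/2$, any $o(\sqrt{m/\log m})$ missed features can be retrieved efficiently from essentially the minimum number of measurements. Beyond that number, the threshold of linear programming is also a low-degree barrier, including its leading constant. The following questions remain open.

- For $e\ll\sqrt{m/\log m}$, our results determine $n$ to first order, but not the redundancy $n-m$. Is the order $e\sqrt{m\log d}$ in Theorem 1 optimal?
- Theorem 3 proceeds through detection, which accounts for the factor $\chi$. A direct lower bound for estimation might remove this factor. The range $k>\sqrt d$ also needs a different way of hiding the pattern.
- It would be valuable to replace the low-degree hypothesis by a reduction from a standard problem such as planted clique.
- Both decoders cost more than one pass of LiRE. Do repeated passes of LiRE, with a suitable list size, reach $r^*$?
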